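# Fixed Time Stability of Linear Systems with Constant Delays via Arbitrarily Short Intermittent Control: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a linear system with constant delays can be brought exactly to rest under every aperiodically intermittent control (AIC) schedule, however short the control spans are compared with the delays. This is possible if and only if the system is null controllable with uninterrupted control and its characteristic quasi-polynomial has no nontrivial factor with commensurate delays. In that case a linear feedback, which measures the state and acts only during control spans, gives fixed time stability. For schedules of a given period, only factors commensurate with that period are obstacles. The feedback has memory, and it uses the model and a preview of the schedule. With collocated sensors and actuators, an adaptive sliding mode version gives finite time stability from the sign of the quantized output. As an application, a strongly connected linear network with two cycles of incommensurate total delay can be synchronized in fixed time from one node under every AIC schedule, for almost all weights and decay rates.

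## I. Introduction

Finite time stability (FnTSta, [1]) requires the error to become exactly zero. Fixed time stability (FxTSta, [2]) also requires a settling time independent of the initial data. For a delayed system, a whole segment of the trajectory has to vanish. If the control spans are shorter than the delay, no single span can erase such a segment.

**Intermittent control with delay.** In AIC [3], control spans of length at least $\underline\theta$ alternate with rest spans. Building on [4], Liu and Ma [5] proved FnTSta under AIC with a quantized, delay-free controller, provided that the time-varying delay stays below $\underline\theta$. They left large delays and FxTSta open. Later work, such as [6], gives further sufficient conditions for particular networks and controllers.

**Exact control of delayed systems.** Null controllability with uninterrupted control is a classical subject [7]–[9]. FxTSta has also been obtained for finite-dimensional plants with input or measurement delay [10], [11]. These works do not treat state delays together with imposed interruptions.

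**On-off damping.** The closest results known to us concern exponential decay. Martinez and Vancostenoble [12] found countably many exceptional periods for a string with on-off boundary damping. Chitour, Mazanti and Sigalotti [13] proved that non-expansive, fully coupled transport on a network of circles decays under every persistently exciting damping if two lengths are incommensurate. Both results concern systems that do not grow without control.

We ask **which delayed systems, stable or not, can be brought exactly to rest with no relation at all between the delays and the schedule**. We answer this for linear systems with known constant delays, allowing controllers with memory. Our contributions are the following.

**(1) A necessary and sufficient condition is found.** Apart from null controllability, the only obstacle is a factor of the characteristic quasi-polynomial with commensurate delays (Theorems 1 and 2). This can be checked by finitely many polynomial gcd computations. Necessity holds against all controllers, and sufficiency gives FxTSta.

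**(2) An adaptive quantized controller is designed for delays of any size.** It applies under the same condition when sensors and actuators are collocated and the output determines the state (Theorem 3).

**(3) One node is shown to suffice in generic networks.** For a strongly connected linear network with generic coefficients, the condition reduces to the arithmetic of the cycle delays (Theorem 4).

The method replaces a given control by an equivalent one supported in the control spans. It is related in spirit to the algebraic elimination of controls in [14]. The distinction between commensurate factors and the others goes back to Ritt [15]. Bézout identities over compactly supported distributions are a standard tool, see for example [16].

Section II contains the definitions and the replacement lemmas. Section III proves the stability theorems, and Section IV applies them to networks. Section V gives examples and Section VI concludes.

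## II. Preliminaries

### A. Schedules and resonance

Consider the real system
$$\dot e(t)=\sum_{j=0}^{r}A_je(t-\tau_j)+Bu(t),\qquad y(t)=Ce(t),\tag{1}$$
where $e(t)\in\mathbb R^n$ and $0=\tau_0<\dots<\tau_r=\tau$. The initial function $\varphi$ is continuous on $[-\tau,0]$, and $\|\varphi\|$ is the maximum of its Euclidean norm.

Let $\Phi$ be the fundamental matrix, with $\Phi=0$ for $t<0$. By the method of steps [17], $\Phi$ and every free solution ($u=0$) are of class $\mathcal C^k$ on $(k\tau,\infty)$. On compact subsets of this interval, the $\mathcal C^k$ norm of a free solution is $O(\|\varphi\|)$.

**Definition 1.** An *AIC schedule* is a set $\Omega=\bigcup_{k\ge0}[t_{2k},t_{2k+1}]$, with $0=t_0<t_1<\cdots$, such that for some $0<\underline\theta<\overline\theta$,
$$t_{2k+1}-t_{2k}\ge\underline\theta,\qquad t_{2k+2}-t_{2k}\le\overline\theta .$$
These schedules form the class $\mathcal A(\underline\theta,\overline\theta)$. The periodic schedules are $\Omega_{T,\theta}=\bigcup_{k\ge0}[kT,kT+\theta]$, where $0<\theta<T$.

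**Definition 2.** System (1) is *null controllable on $\Omega$* if, for every $\varphi$, some locally integrable $u$ vanishing outside $\Omega$ gives $e(t)=0$ for all large $t$. For $\Omega=[0,\infty)$ we just say *null controllable*.

FnTSta of a closed loop means Lyapunov stability together with $e(t)=0$ for large $t$. Thus FnTSta under any controller acting on $\Omega$ implies null controllability on $\Omega$.

Write $s=d/dt$ and $z^hf=f(\cdot-h)$. A *quasi-polynomial* is a finite sum $F=\sum_hF_h(s)z^h$ with $F_h\in\mathbb R[s]$. Its *exponents* are the $h$ with $F_h\ne0$, and its *width* is the diameter of their set. Put
$$\mathcal L=s\,\mathrm{Id}-\sum_jA_jz^{\tau_j},\qquad \Delta=\det\mathcal L .$$
The exponents of $\Delta$ lie in $[0,n\tau]$ and include $0$.

For divisibility we allow coefficients in $K=\mathbb R(s)$. The letter $G$ denotes a finitely generated dense subgroup of $\mathbb R$ containing the delays. The sums with exponents in $G$ form a Laurent polynomial ring $K[G]$. It has unique factorization, and its units are the one-term sums.

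**Definition 3.** $\Delta$ *resonates with* $T>0$ if it is divisible in $K[\mathbb R]$ by $p(z^\sigma)$, where $\sigma$ is a positive rational multiple of $T$ and $p\in K[X]$ has at least two terms. It is *nonresonant* if it resonates with no $T$.

To test this, take $G\ni T$ and let $\sigma>0$ generate $G\cap\mathbb QT$. Then $G=\sigma\mathbb Z\oplus G'$ for some subgroup $G'$, and every $F\in K[G]$ splits into *components* $F_\gamma\in K[X^{\pm1}]$:
$$F=\sum_{\gamma\in G'}F_\gamma(X)z^\gamma,\qquad X=z^\sigma.\tag{2}$$
A polynomial in $X$ divides $F$ exactly when it divides every component. Hence *$\Delta$ resonates with $T$ if and only if its components have a common nonzero root in the algebraic closure $\overline K$.* Replacing $\sigma$ by $\sigma/k$ does not affect this property.

In case of resonance, the component $\Delta_0$ has at least two terms. So $T$ is commensurate with a nonzero exponent of $\Delta$, and only finitely many tests are needed.

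**Assumption 1.** There are matrices $Z',Y$ of compactly supported distributions, acting by convolution, such that $Z'\mathcal L+YC=\mathrm{Id}$.

This holds trivially when the state is measured, that is, when $C=\mathrm{Id}$.

### B. Moving a signal into the control spans

Let $\mathcal C^k_I$ be the space of $\mathcal C^k$ functions on $\mathbb R$ supported in the compact set $I$.

**Definition 4.** A *comb* with $J$ teeth, period $T$ and tooth length $\vartheta$ is a set
$$\mathcal T=\bigcup_{j=0}^{J-1}[\xi+jT,\ \xi+jT+\vartheta].$$
It is *complete* if, for every compact interval $I\supset\mathcal T$, there are an integer $N$ and bounded linear maps $f\mapsto g\in\mathcal C^n_I$ and $f\mapsto f^\sharp\in\mathcal C^0_{\mathcal T}$ on $\mathcal C^N_I$ such that
$$f=\Delta g+f^\sharp.\tag{3}$$

Completeness does not depend on $\xi$. The mirror image of a comb is a translate of it. So a complete comb also gives (3) for the formal adjoint $\Delta^*$, obtained by $s\mapsto-s$ and $z^h\mapsto z^{-h}$.

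**Lemma 1.** *Let $F\neq0$ be a quasi-polynomial with extreme exponents $h_-\le h_+$. There are distributions $E_+$ and $E_-$, supported in $[-h_-,\infty)$ and $(-\infty,-h_+]$ respectively, with $FE_\pm=\delta$. If $0$ is an exponent of $F$, $g$ has compact support and $Fg$ is supported in an interval $I$, then $g$ is supported in $I$.*

*Proof:* Write $F=z^{h_-}(p(s)-F_1)$, where $F_1$ has positive exponents. Let $E$ be the fundamental solution of $p(s)$ supported in $[0,\infty)$. Take the locally finite sum $E_+=z^{-h_-}\sum_{k\ge0}F_1^kE^{*(k+1)}$. Time reversal gives $E_-$. The last claim follows from $g=E_\pm*Fg$. ∎

For positive $T\in G$, a *$T$-relation* is a nonzero $P=\sum_jP_jW^j\in K[G][W]$ such that $\Delta$ divides $P(z^T)$ in $K[G]$. Its degree is taken in $W$. Its width is the diameter of the set of all exponents of all the $P_j$. Degrees and widths both add under multiplication in $K[G][W]$.

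**Lemma 2.** *Suppose there are two coprime $T$-relations of width less than $\vartheta$ whose degrees sum to at most $J$, where $J\ge1$. Then the comb with parameters $J,T,\vartheta$ is complete.*

*Proof:* Call the relations $Q_1,Q_2$ and their degrees $b_1,b_2$. After multiplication by units, their exponents lie in $[0,a]$ with $a<\vartheta$.

If $b_1,b_2\ge1$, let $S$ be the Sylvester matrix, whose columns are the coefficient vectors of $W^iQ_1$ ($0\le i<b_2$) and $W^iQ_2$ ($0\le i<b_1$). By coprimality and Gauss's lemma, $\det S\ne0$. If one relation has degree zero, let $S$ be that relation, viewed as a $1\times1$ matrix.

In both cases $S$ has size $J'\le J$, and for some row $R$ over $K[G]$,
$$\omega S=\Delta R,\qquad \omega=(1,z^T,\dots,z^{(J'-1)T}).$$
Multiplying $S$ and $R$ by a polynomial in $s$, we may assume that their entries are quasi-polynomials.

Let $E_\pm$ be given by Lemma 1 for $\det S$. Put $\mathbf f=(f,0,\dots,0)^\top$ and $\mathbf g_\pm=E_\pm*\operatorname{adj}(S)\mathbf f$, so that $S\mathbf g_\pm=\mathbf f$. Take a smooth $\chi$ equal to $1$ on $(-\infty,\xi]$ and to $0$ on $[\xi+\vartheta-a,\infty)$, and set
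$$\mathbf g=\chi\mathbf g_++(1-\chi)\mathbf g_- .$$
This function is supported in a compact set independent of $f\in\mathcal C^N_I$.

The value $S\mathbf g(t)$ involves $\mathbf g$ only near $[t-a,t]$. Hence $\mathbf f-S\mathbf g$ vanishes outside $[\xi,\xi+\vartheta]$. Now
$$f=\omega\mathbf f=\Delta(R\mathbf g)+\omega(\mathbf f-S\mathbf g),$$
which is (3). Lemma 1 shows that $g=R\mathbf g$ is supported in $I$. Since $E_\pm$ have finite order on compact sets, the maps are bounded for large $N$. ∎

Narrow relations always exist, by a counting argument of Siegel type.

**Lemma 3.** *Let $T,a\in G$ be positive, and let $m$ be an integer with $ma\ge n\tau$. There is a $T$-relation of degree at most $m$ and width less than $a$.*

*Proof:* Fix a norm on the lattice $G\cong\mathbb Z^d$. Let $G_\rho$ be the finite set of $h\in G\cap[0,a)$ of norm at most $\rho$. Let $H\le ma$ be the width of $\Delta$.

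Modulo $\Delta$, a monomial $z^h$ with $h\ge H$ is a $K$-combination of monomials with nonnegative exponents. These exponents are smaller than $h$ by at least a fixed amount, and they lie within a fixed lattice distance of $h$.

Repeating this reduction a bounded number of times gives a constant $c$, independent of $\rho$, with the following property. Modulo $\Delta$, every $z^{h+jT}$ with $h\in G_\rho$ and $0\le j\le m$ lies in the span of the $z^{h'+ia}$ with $h'\in G_{\rho+c}$ and $0\le i<m$.

If there were no relation as claimed, then $(m+1)|G_\rho|\le m|G_{\rho+c}|$ for all $\rho\ge0$. Thus $|G_\rho|$ would grow exponentially, which is impossible in $\mathbb Z^d$. ∎

The next lemma controls the common factors of two relations, uniformly in $T$.

**Lemma 4.** *Let $F\in K[G]$ be irreducible, and suppose the differences of its exponents are not all commensurate. For every $m$ there are $\sigma,\eta>0$ such that no nonzero multiple of $F$ in $K[G]$ has all its exponents within distance $\eta$ of a set of at most $m+1$ points of $\sigma\mathbb Z$.*

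*Proof:* Choose an edge of the Newton polytope of $F$ in the lattice $G$, with primitive direction $\sigma>0$. Multiply $F$ by a unit so that one end of this edge is $0$. There is a homomorphism $\phi:G\to\mathbb Z$ that vanishes on the edge and is positive on all other exponents of $F$.

In the splitting (2), the component $F_0$ has at least two terms, so it has a root $\zeta\in\overline K\setminus\{0\}$. Not all components vanish at $\zeta$. Otherwise $F$ would be a unit times the minimal polynomial of $\zeta$, contrary to the hypothesis.

Let $\Sigma\subset G'$ be the monoid generated by the $\gamma$ with $F_\gamma\ne0$. Each level set of $\phi$ in $\Sigma$ is finite. The geometric series therefore gives a formal expansion
$$\frac1F=\sum_{\beta\in\Sigma}E_\beta(X)z^\beta,\qquad E_\beta\in K(X),\quad E_0=1/F_0 .$$

*The pole orders of the $E_\beta$ at $\zeta$ are unbounded.* Suppose instead that their maximum is $\mu\ge1$. Set $X=\zeta$ in the identity
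$$F\cdot\sum_\beta(X-\zeta)^\mu E_\beta z^\beta=(X-\zeta)^\mu .$$
The right side becomes zero, while both factors on the left remain nonzero. This is impossible, because their parts of lowest $\phi$-level have a nonzero product in $\overline K[G']$.

Fix $\beta$ such that $E_\beta$ has a pole of order greater than $m$ at $\zeta$. Define the finite set
$$\Gamma=\{\beta-\beta':\ \beta'\in\Sigma,\ \beta'\ne\beta,\ \phi(\beta')\le\phi(\beta)\}\subset G'\setminus\{0\}.$$
Choose $\eta>0$ with $2\eta<\sigma$ and $2\eta<\operatorname{dist}(\gamma,\sigma\mathbb Z)$ for all $\gamma\in\Gamma$.

Suppose a multiple $P\ne0$ of $F$ has exponents as in the statement. Each component $P_\gamma$ has at most $m+1$ terms. If it is nonzero, it vanishes at $\zeta$ to order at most $m$. This is Hajós's classical bound: apply $(X\,d/dX)^k$ for $0\le k\le m$ and use a Vandermonde determinant.

Choose $\gamma_0$ minimizing $\phi$ among the $\gamma$ with $P_\gamma\neq0$. The coefficient of $z^{\gamma_0+\beta}$ in $P/F$ is the Laurent polynomial
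$$\sum_\gamma P_\gamma E_{\gamma_0+\beta-\gamma},$$
where $E$ is zero off $\Sigma$. The term $\gamma=\gamma_0$ has a pole at $\zeta$, so some other term is nonzero. For that term, $\gamma-\gamma_0\in\Gamma$.

But $P$ has exponents in both $\gamma+\sigma\mathbb Z$ and $\gamma_0+\sigma\mathbb Z$. Hence $\operatorname{dist}(\gamma-\gamma_0,\sigma\mathbb Z)\le2\eta$, a contradiction. ∎

We shall use van der Waerden's theorem [18]. Given $J$ and a number of colours, there is $k^*$ such that every colouring of $\{0,\dots,k^*\}$ contains a monochromatic arithmetic progression of length $J$.

**Lemma 5.** *Suppose that either*

*(a) $\mathcal A=\mathcal A(\underline\theta,\overline\theta)$ and $\Delta$ is nonresonant, or*

*(b) $\mathcal A=\{\Omega_{T,\theta}\}$ and $\Delta$ does not resonate with $T$.*

*Then there is a finite list of complete combs in $[0,\infty)$ such that, for every $\Omega\in\mathcal A$ and $t\ge0$, some comb $\mathcal T$ in the list satisfies $t+\mathcal T\subset\Omega$.*

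*Proof:* In case (b), put $\underline\theta=\theta$ and $\overline\theta=T$, and take $G\ni T$. Let $\vartheta=\underline\theta/2$. For each $t\ge0$ there is an integer $\nu(t)\in[0,\overline\theta/\vartheta+1]$ such that
$$t+\nu(t)\vartheta+[0,\vartheta]\subset\Omega .$$
Fix $a\in G\cap(0,\vartheta)$ and an integer $m\ge n\tau/a$.

We shall find $T$-relations $P_1,P_2$ of width less than $a$ whose gcd $P$ has $P(z^T)$ coprime to $\Delta$. Then $P_1/P$ and $P_2/P$ are coprime $T$-relations, and Lemma 2 applies.

*Case (a).* Every irreducible factor of $\Delta$ in $K[G]$ satisfies the hypothesis of Lemma 4. That lemma gives one number $\sigma_i$ for each factor, and a common $\eta$. Choose $\epsilon\in G$ with $0<\epsilon\le\min(a,\eta/2)$. Choose an integer $m'\ge n\tau/\epsilon$ and put $J=m+m'$.

Colour each integer $k\ge0$ by $\nu(t+ka)$ together with all the integers $\lfloor(ka\bmod\sigma_i)/\epsilon\rfloor$. There is a monochromatic progression $k_0+jk_1$, $0\le j<J$, in a range independent of $t$ and $\Omega$. Put
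$$T=k_1a,\qquad \xi=k_0a+\nu(t+k_0a)\vartheta .$$
The resulting comb belongs to a finite list, and $t+\mathcal T\subset\Omega$. Moreover, $\operatorname{dist}(jT,\sigma_i\mathbb Z)<\epsilon$ for $0\le j\le m$ and all $i$.

By Lemma 3, take $P_1$ of degree at most $m$ and width less than $a$. Take $P_2$ of degree at most $m'$ and width less than $\epsilon$. Their gcd $P$ has degree at most $m$ and, after multiplication by a unit, exponents in $[0,\epsilon)$.

Since $T\ge\epsilon$, we have $P(z^T)\ne0$. For each $i$, its exponents lie within $2\epsilon\le\eta$ of at most $m+1$ points of $\sigma_i\mathbb Z$. By Lemma 4, no irreducible factor of $\Delta$ divides it.

*Case (b).* Take $P_1$ of width less than $a$. Choose $\epsilon\in G\cap(0,a]$ smaller than every positive width of an irreducible factor of $P_1$. Take $P_2$ of width less than $\epsilon$.

The gcd $P$ then has width zero, so up to a unit it lies in $K[W]$. Thus $P(z^T)$ is a nonzero polynomial in the variable $X$ of (2). Its prime factors in $K[G]$ are polynomials in $X$, and by hypothesis none divides $\Delta$. So for some $J$, the combs with parameters $J,T,\vartheta$ are complete. The finitely many offsets $\xi=\nu(t)\vartheta$ give the list. ∎

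## III. FxTSta and FnTSta under AIC with Delays of Any Size

### A. FxTSta by linear feedback

An *intermittent feedback on $\Omega$ with memory $L$* is a law
$$u(t)=\int_0^t\mathcal K(t,\xi)y(\xi)\,d\xi,\tag{4}$$
where $\mathcal K$ is continuous, bounded, and zero unless $t,\xi\in\Omega$ and $0\le t-\xi\le L$. Both sensor and actuator are therefore off during rest spans.

**Theorem 1.** *For system (1) under Assumption 1, the following are equivalent.*

*(i) The system is null controllable and $\Delta$ is nonresonant.*

*(ii) The system is null controllable on every AIC schedule.*

*(iii) For all $0<\underline\theta<\overline\theta$ there are $L,M$ such that every $\Omega\in\mathcal A(\underline\theta,\overline\theta)$ admits a feedback (4) with memory $L$ under which, for every $\varphi$,*
$$|e(t)|\le M\|\varphi\|\quad(t\ge0),\qquad e(t)=0\quad(t\ge L).\tag{5}$$

**Theorem 2.** *Fix $T>0$. For system (1) under Assumption 1, the following are equivalent.*

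*(i) The system is null controllable and $\Delta$ does not resonate with $T$.*

*(ii) The system is null controllable on $\Omega_{T,\theta}$ for every $\theta\in(0,T)$.*

*(iii) For every $\theta\in(0,T)$, some feedback (4) on $\Omega_{T,\theta}$ gives (5) for some $L,M$.*

*Proof of Theorems 1 and 2:* Clearly (iii) implies (ii).

**(i) implies (iii).** Regard a column of $\Phi$ on $[0,\tau]$ as an initial function, and steer it to rest. Once it has been at rest for time $\tau$, we have $Bu=0$, so the control can be cut off. Doing this for every column, and changing the sign of the controls, gives compactly supported $Z,U$ with
$$\mathcal LZ+BU=\mathrm{Id}.\tag{6}$$
We use null controllability only through (6), and we allow $Z,U$ to be distributions.

Choose $\ell\ge\tau$ such that $Z,U,Z',Y$ are supported in $[-\ell,\ell]$. Choose $\Lambda\ge2\ell+\tau+1$ such that $[0,\Lambda]$ contains all combs of Lemma 5. Fix $T_1>n\tau$. A time $T_2>T_1+\Lambda$ will be chosen below.

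For $i=1,2$, put $I_i=[T_i,T_i+\Lambda]$. Let $\mathcal T_i\subset\Omega\cap I_i$ be the translate by $T_i$ of a listed comb.

Let $e^0$ be the free solution, extended by zero before $-\tau$, and let $y^0=Ce^0$. For smooth scalar $\psi$ and $t>0$,
$$\mathcal L(\psi e^0)(t)=\dot\psi(t)e^0(t)+\sum_j\big(\psi(t)-\psi(t-\tau_j)\big)A_je^0(t-\tau_j).\tag{7}$$

**Phase I: predict the free solution from measurements on $\mathcal T_1$.** Keep $u=0$ until $T_2$.

Let $\psi$ be $0$ up to time $T_1+\ell+\tau$ and $1$ from time $T_1+\ell+\tau+1$ on. From $\psi e^0=\Phi*\mathcal L(\psi e^0)$ and (7), we obtain $e^0(t)=\int k(t,\xi)e^0(\xi)\,d\xi$ for large $t$, where
$$k(t,\xi)=\dot\psi(\xi)\Phi(t-\xi)+\sum_j\big(\psi(\xi+\tau_j)-\psi(\xi)\big)\Phi(t-\xi-\tau_j)A_j .$$
This kernel is supported in $T_1+\ell\le\xi\le T_1+\ell+\tau+1$. It has any prescribed number of continuous derivatives once $t$ is large enough.

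Assumption 1 gives $e^0=Y*y^0$ on $(\ell,\infty)$. Moving $Y$ onto the kernel yields $e^0(t)=\int k_1(t,\xi)y^0(\xi)\,d\xi$. Here $k_1(t,\cdot)$ is supported in $I_1$, and $k_1$ is again as smooth as required for large $t$.

Apply (3) for $\Delta^*$ to each entry, writing $k_1(t,\cdot)=\Delta^*g+\kappa(t,\cdot)$. Near $I_1$ we have $\Delta y^0=C\operatorname{adj}(\mathcal L)\mathcal Le^0=0$, so the first term contributes nothing. Hence
$$e^0(t)=\int_{\mathcal T_1}\kappa(t,\xi)y^0(\xi)\,d\xi,\qquad t\ge T_2.\tag{8}$$
For any given $N'$, we can take $T_2$ so large that $\partial_t^i\kappa$ is continuous for all $i\le N'$.

**Phase II: bring the solution to rest by acting on $\mathcal T_2$.** Let $\chi$ be smooth, equal to $1$ up to $T_2+\ell$ and to $0$ from $T_2+\ell+1$ on. Let $f=\mathcal L(\chi e^0)$ for $t>0$, and $f=0$ otherwise.

By (7), $f$ is supported in $[T_2+\ell,T_2+\ell+\tau+1]$. It depends only on the restriction of $e^0$ to $[T_2,T_2+\ell+1]$, which is known from (8).

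Both $Zf$ and $Uf$ are supported in $I_2$. Define the control $u$, supported in $\mathcal T_2$, by applying (3) entrywise:
$$Uf=\Delta g+u .$$
Put
$$e=\chi e^0-Zf-\operatorname{adj}(\mathcal L)Bg.\tag{9}$$
These operations give a continuous $u$, and an $e$ of class $\mathcal C^1$ for $t>0$, provided $f\in\mathcal C^{N'}$ for a certain $N'$. By translation invariance and finiteness of the list, $N'$ does not depend on $T_2$ or $\Omega$. So we fix $N'$ first and then $T_2$.

By (6), for $t>0$,
$$\mathcal Le=f-(f-BUf)-B\Delta g=Bu .$$
Also $e=e^0$ up to time $T_2$. Thus (9) is the solution produced by $u$. It vanishes for $t\ge L-\tau$, where $L=T_2+\Lambda+n\tau$.

The map from $e^0|_{[T_2,T_2+\ell+1]}\in\mathcal C^{N'}$ to $u\in\mathcal C^0_{\mathcal T_2}$ is linear and bounded. Applying it to the columns of $\kappa(\cdot,\xi)$ gives the continuous kernel in (4).

Repeat the construction on each *round* $[kL,(k+1)L]$. Only finitely many kernels occur up to translation, so the bounds are uniform in $\Omega$. After the first round, the measurement and the control are both zero. This proves (5).

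**(ii) implies (i).** Null controllability is immediate. Suppose $\Delta$ resonates with $T$. We find $\theta>0$ and an initial function that cannot be brought to rest on $\Omega_{T,\theta}$. This suffices for both theorems.

Take $G,\sigma$ as in (2), so that $T\in\sigma\mathbb Z$. Some irreducible $p\in K[X]$ with $p(0)\ne0$ divides all components of $\Delta$. The ring $K[G]/(p(z^\sigma))$ is a domain, and $\det\mathcal L$ vanishes in it. So there are rows $v,v'$ over $K[G]$ with
$$v\mathcal L=p(z^\sigma)v',\tag{10}$$
such that some component $v_{i,\gamma}$ of some entry $v_i$ is not divisible by $p$. After clearing denominators, $p(z^\sigma)$ and the entries of $v,v'$ are quasi-polynomials.

Let $\mathcal E$ be the set of exponents occurring in $v$, and take $\theta<\sigma/|\mathcal E|$. The closed set $\mathcal E+[0,\theta]+\sigma\mathbb Z$ is not all of $\mathbb R$. Choose $x$ outside it such that $x_0=x-\gamma<-\tau$.

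Let $\iota_i$ be the $i$-th unit vector and take $\varphi(t)=\Phi(t-x_0)\iota_i$. Suppose a control on $\Omega_{T,\theta}$ brings this initial function to rest. Extend $e$ to $t<-\tau$ by the same formula. Then $e$ has compact support and $\mathcal Le=\delta_{x_0}\iota_i+Bu$. By (10), the compactly supported distribution $g=v'e$ satisfies
$$p(z^\sigma)g=v_i\delta_{x_0}+vBu.\tag{11}$$
The last term vanishes near $x+\sigma\mathbb Z$.

Let $V$ be the space of germs of distributions at $0$, modulo smooth germs. Every nonzero polynomial in $s$ acts bijectively on $V$, because a constant coefficient ODE is locally solvable and has only smooth solutions for smooth data. Thus $V$ is a vector space over $K$. Choose a $K$-linear map $\pi:V\to K$ with $\pi(\delta)=1$, and define
$$\widehat g(X)=\sum_{k\in\mathbb Z}\pi\big(g(x+k\sigma+\cdot)\big)X^k\in K[X^{\pm1}].$$
Taking germs in (11) along $x+\sigma\mathbb Z$ gives $p\,\widehat g=v_{i,\gamma}$. This contradicts the choice of $v_{i,\gamma}$. ∎

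**Remark 1.** Suppose every state is measured and actuated, as in [5]. Then Assumption 1 and null controllability are automatic, so resonance is the only obstacle.

**Remark 2.** The controller needs the model, and the schedule one round ahead. The bounds $L,M$ given by the proof can be very large, and we do not claim that they are sharp.

**Remark 3.** For a fixed class $\mathcal A(\underline\theta,\overline\theta)$, exact irrationality is not essential. Let $B=C=\mathrm{Id}$, let $\tau_1,\dots,\tau_r$ be rationally independent with $r\ge2$, and let $\Delta$ be nonresonant. The proof uses finitely many identities $\omega S=\Delta R$ in the variables $z^{\tau_j}$, with $\det S\ne0$ and widths strictly below $\vartheta$. These persist under small changes of the delays, and the perturbed combs, with slightly shorter teeth, fit inside the original ones. So (5) can be achieved on this class for all nearby delays, including commensurate ones, with a recomputed controller.

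### B. Adaptive FnTSta with quantized measurements

Let $q$ be any quantizer with $\operatorname{sgn}q(v)=\operatorname{sgn}v$, such as that of [5]. Solutions are understood in Filippov's sense. Thus the relay output may take any value in $[-1,1]$ at $v=0$, and the same value drives the plant and the controller's internal model. Recovering information in this way is the equivalent control principle [19].

**Theorem 3.** *Let $C=B^\top$ and $B^\top B=\mathrm{Id}$. Suppose Assumption 1 and condition (i) of Theorem 1 hold. For each class $\mathcal A(\underline\theta,\overline\theta)$ there are $L,c$ with the following property. For every $\Omega$ in the class and every initial gain $\alpha_0>0$, an adaptive controller that reads only $\operatorname{sgn}q(y_i)$ on $\Omega$, and acts only on $\Omega$, gives global FnTSta. Its gain changes finitely often, and the settling time is at most*
$$L\Big(1+\big\lceil\log_2\max\{1,\ c\|\varphi\|/\alpha_0\}\big\rceil\Big).$$
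*The same holds for $\Omega_{T,\theta}$ under condition (i) of Theorem 2.*

*Proof:* Let $\Omega'=\bigcup_k[t_{2k}+\underline\theta/2,t_{2k+1}]$, with $\underline\theta=\theta$ in the periodic case. This is the translate by $\underline\theta/2$ of a schedule covered by Lemma 5. Perform the preceding construction on $\Omega'$, with $T_1>\max(n\tau,\underline\theta)$ and $T_2>T_1+\Lambda+N'\tau$. Put
$$\mu=\sum_j\|A_j\|,\qquad c=(\mu+2/\underline\theta)\exp(\mu L).$$
We describe a round that starts at time $0$ with gain $\alpha$.

**Phase I.** On $\Omega\cap[0,T_1+\Lambda]$, apply
$$u_i=-\alpha\operatorname{sgn}q(y_i).$$
The term $Bu$ is minus a subgradient of the convex function $\alpha\|B^\top e\|_1$, so the solution exists and is unique. Since $e^\top Bu=y^\top u\le0$, Gronwall's inequality gives
$$|e(t)|\le\exp(\mu t)\|\varphi\|\tag{12}$$
as long as no other control is applied.

Call the round *successful* if $y=0$ on $\Omega'\cap I_1$. This can be read from the signs. While the relay is on and $y_i\neq0$,
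$$\frac{d}{dt}|y_i|\le\mu\exp(\mu L)\|\varphi\|-\alpha .$$
If $\alpha\ge c\|\varphi\|$, each $y_i$ therefore reaches zero within time $\underline\theta/2$ and stays there while the relay is on. So the round is successful.

**Phase II.** If the round is unsuccessful, set $u=0$ for its remainder and update the gain by
$$\alpha\ \leftarrow\ 2\exp(\mu L)\,\alpha .$$

If it is successful, keep $\alpha$. Let $\hat e$ be the response of (1), from the zero initial function, to the input of Phase I. The controller computes $\hat e$ with its model. Without further control, the state would be $\tilde e=e^0+\hat e$. On $\mathcal T_1$ we have $y^0=-C\hat e$, so (8) gives
$$\tilde e(t)=\hat e(t)-\int_{\mathcal T_1}\kappa(t,\xi)C\hat e(\xi)\,d\xi,\qquad t\ge T_2 .$$

The function $\tilde e$ is a free solution after $T_1+\Lambda$. By (12), its $\mathcal C^{N'}$ norm on $I_2$ is $O(\|\varphi\|)$. Apply Phase II of the previous proof with $\tilde e$ in place of $e^0$. The state remains $O(\|\varphi\|)$ and is at rest at the end of the round. All later rounds are successful and have $u=0$.

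By (12), each unsuccessful round at least doubles the ratio of the gain to the norm of the state segment. This gives the settling time. If $c\|\varphi\|\le\alpha_0$, the first round is successful, which gives Lyapunov stability. ∎

## IV. Fixed Time Synchronization of Networks with Delays

Take a directed graph on $n$ nodes, allowing loops and parallel links. Link $l$ has weight $w_l$ and delay $\tau_l\ge0$. The master network is
$$\dot x_i(t)=-d_ix_i(t)+\sum_{l:\,j\to i}w_lx_j(t-\tau_l)+b_i(t).$$
The slave is a copy with a control added at node $1$, and only the error at that node is measured. The synchronization error obeys (1) with $B=C^\top=\iota_1$. The *delay of a cycle* is the sum of the delays along a simple directed cycle.

**Theorem 4.** *Fix a strongly connected graph and its delays. For almost every $(d,w)$ the following hold.*

*(a) If two cycles have positive delays with irrational ratio, then sensing and driving node $1$ gives fixed time synchronization under every AIC schedule. Theorem 3 also applies.*

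*(b) If all cycle delays are commensurate and not all zero, there is a periodic schedule under which no controller gives finite time synchronization, even if it drives every node.*

We need the Bézout identities for one node. Regard quasi-polynomials as entire functions through $s\mapsto\lambda$ and $z^h\mapsto\exp(-h\lambda)$. Put
$$\varpi(\lambda)=|\operatorname{Re}\lambda|+\log(2+|\lambda|^2).$$
By Hörmander's theorem [20] and the Paley–Wiener–Schwartz theorem, finitely many quasi-polynomials $f_i$ generate the unit ideal in the algebra of compactly supported distributions if, for some $c$,
$$\sum_i|f_i(\lambda)|\ge\exp(-c\varpi(\lambda))\qquad(\lambda\in\mathbb C).\tag{13}$$

**Lemma 6.** *Let finitely many $f_i$ be polynomials in $d_1,\dots,d_k$, of degree at most one in each variable, with quasi-polynomial coefficients in $K[G]$. Suppose one coefficient equals $1$ and the $f_i$ have no common nonunit factor in $K[G][d]$. Then (13) holds for almost every $d\in\mathbb R^k$, with $c$ depending on $d$.*

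*Proof:* We first recall a standard inequality. If $R\neq0$ is a quasi-polynomial with zero set $\mathcal Z$, then for some $c,D$,
$$|R(\lambda)|\ge\exp(-c\varpi(\lambda))\min\{1,\operatorname{dist}(\lambda,\mathcal Z)\}^D.\tag{14}$$
Indeed, the translates $R(\lambda+\cdot)$ lie in the solution space of one constant coefficient ODE, of order $D$ say. A leading coefficient shows that their norms in this space are at least $\exp(-c\varpi(\lambda))$.

It remains to bound $|F(0)|$ below by a constant times $\min\{1,\operatorname{dist}(0,F^{-1}(0))\}^D$, for $F$ of norm one. If this failed along a sequence, a subsequence would converge to a nonzero solution vanishing at $0$ to some order $j<D$. By Hurwitz's theorem, each late term is the product of $j$ linear factors, with roots tending to $0$, and a function bounded away from zero at $0$. This gives the bound after all, and proves (14).

Now use induction on $k$. The case $k=0$ is trivial. Write $f_i=f_i^0+d_kf_i^1$. The family $\{f_i^0,f_i^1\}$ satisfies the hypotheses in $k-1$ variables. If all $f_i^1$ vanish, we are done.

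Otherwise choose $j$ with $f_j^1\ne0$. For some $i$,
$$R=f_if_j^1-f_jf_i^1$$
is nonzero, since otherwise the irreducible factor of $f_j$ containing $d_k$ would divide every $f_i$. Note that $R$ does not involve $d_k$. Fix $d_1,\dots,d_{k-1}$ outside a null set, so that $R\ne0$ and (13) holds for $\{f_i^0,f_i^1\}$.

For $x,x'\in\mathbb C$, consider the $d_k$ in a fixed bounded interval with $|x+d_kx'|<\epsilon(|x|+|x'|)$. They form a set of measure $O(\epsilon)$, uniformly in $x,x'$. Also $\sum_{\zeta\in\mathcal Z}(1+|\zeta|)^{-2}<\infty$, because $R$ has exponential type. By a union bound, for almost every $d_k$ there is $\epsilon>0$ such that
$$\sum_i|f_i(\zeta)|\ge\frac{\epsilon}{(1+|\zeta|)^{2}}\sum_i\big(|f_i^0(\zeta)|+|f_i^1(\zeta)|\big)\qquad(\zeta\in\mathcal Z).$$
Thus (13) holds on $\mathcal Z$.

Quasi-polynomials and their derivatives are bounded by $\exp(c\varpi)$. So, with a larger constant, (13) also holds wherever $\operatorname{dist}(\lambda,\mathcal Z)\le\exp(-c_1\varpi(\lambda))$, for $c_1$ large enough. Everywhere else it follows from (14) and $|R|\le\exp(c\varpi)\sum_i|f_i|$.

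The set of good $d$ is a countable union of closed sets, so Fubini's theorem completes the induction. ∎

*Proof of Theorem 4:* The determinant $\Delta$ is a sum over families of node-disjoint cycles. Different families give different monomials in $w$. So its exponents lie in a fixed finite set $\mathcal H$ of sums of cycle delays. For almost every $(d,w)$, every cycle delay is an exponent.

In case (b), $\Delta$ is then a polynomial in some $z^\sigma$ with at least two terms. The claim follows from Theorem 2 with $B=C=\mathrm{Id}$.

For (a), we first show that $\Delta$ is irreducible in $K[G][d]$ for almost every $w$. In any factorization, each $d_i$ occurs in exactly one factor. The coefficient of $d_1\cdots d_n$ is $1$, so we can normalize both top coefficients to $1$. In particular, a factor without any $d_i$ is a unit.

Comparing coefficients shows that a proper factorization must be $\Delta=\Delta_S\Delta_{S^c}$, a product of complementary principal minors of $\mathcal L$. By strong connectivity, some cycle meets both $S$ and $S^c$. Its monomial in $w$ occurs only on the left. So this equality fails for almost every $w$.

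Fix $w$ such that $\Delta$ is irreducible and, as a polynomial in $d$, has every cycle delay as an exponent.

*Bézout identities.* Let $\Delta'$ be the principal minor omitting node $1$, with $\Delta'=1$ if $n=1$. It is nonzero and free of $d_1$, hence coprime to $\Delta$. By Lemma 6, $\Delta$ and $\Delta'$ generate the unit ideal for almost every $d$. Up to sign, both are maximal minors of $[\mathcal L\ \ B]$ and of $[\mathcal L^\top\ \ C^\top]$. Cramer's rule, followed by taking real parts, gives (6) and Assumption 1.

*Nonresonance.* It suffices to test each $T\in\mathcal H\setminus\{0\}$. Since two cycle delays are incommensurate, $\Delta$ has at least two nonzero components in (2). A common nonunit factor of the components in $K[X^{\pm1}][d]$ would therefore be a proper factor of $\Delta$.

By Gauss's lemma, the components are coprime in $K(d)[X^{\pm1}]$. So some combination of them, with coefficients in $K[X^{\pm1}][d]$, is a nonzero element of $K[d]$. For almost every $d$ this element stays nonzero, and the components have no common nonzero root.

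We now have (6), Assumption 1 and nonresonance. The constructions in Theorems 1 and 3 give (a). ∎

## V. Examples

**Example 1.** With constant positive delays, the model of [5] is
$$\dot e_i(t)=\alpha_1e_i(t)+\alpha_2e_i(t-\tau_i)+u_i(t),\qquad\alpha_2\ne0 .$$
Here $\Delta=\prod_i(s-\alpha_1-\alpha_2z^{\tau_i})$. By Theorem 2, FxTSta is possible with period $T$ and every duty ratio if and only if all $\tau_i/T$ are irrational. The sizes of the delays play no role.

**Example 2.** Consider the unstable equation
$$\dot e(t)=e(t-1)+e(t-\sqrt2)+u(t).$$
For every $T$, some component of $\Delta=s-z-z^{\sqrt2}$ is a single term. So $\Delta$ is nonresonant, and FxTSta is possible under every AIC schedule.

For $T=1$, two relations are
$$Q_1=(s-W)^2-z^{2\sqrt2-3}W^3,\qquad Q_2=(s-W)^5-z^{5\sqrt2-7}W^7 .$$
The two nonzero exponents form a basis of $\mathbb Z+\sqrt2\,\mathbb Z$. So a common factor would lie in $K[W]$ up to a unit, and would divide both $(s-W)^2$ and $W^3$. The relations are therefore coprime. Their widths are $0.171\ldots$ and $0.071\ldots$. By Lemma 2, ten spans of length $0.18$ at period $1$ form a complete comb.

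In contrast, no controller with $u(t)e(t)\le0$, such as that of [5], succeeds on $\Omega_{1,\theta}$ for any $\theta<1$. For $\varphi>0$, the method of steps gives $e\ge0$. On rest spans $\dot e(t)\ge e(t-1)$, so by induction $e>0$ on every rest span.

**Example 3.** Take a two-node ring with nonzero weights and link delays $1$ and $\sqrt2$. Then
$$\Delta=(s+d_1)(s+d_2)-w_1w_2z^{1+\sqrt2}.$$
This resonates with $T=1+\sqrt2$, although the link delays are incommensurate.

Now add at node $2$ a loop of weight $w_3\ne0$ and delay $1$. This adds the term $-w_3(s+d_1)z$ and makes $\Delta$ nonresonant, as in Example 2. Each of $[\mathcal L\ \ B]$ and $[\mathcal L^\top\ \ C^\top]$ has a maximal minor that is a nonzero constant times a shift. So (6) and Assumption 1 hold. For all nonzero weights, node $1$ alone synchronizes this network in fixed time under every AIC schedule.

## VI. Conclusion

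For null controllable linear systems with constant delays, FxTSta under arbitrarily short control spans is decided by the factors of the characteristic quasi-polynomial. If no nontrivial factor has commensurate delays, every AIC schedule works. Otherwise, some periodic schedule defeats every controller. We also obtained an adaptive quantized version and a one-node synchronization theorem for generic networks.

The proofs use linearity, constant known delays and a preview of the schedule. Time-varying delays, nonlinear networks and sharp bounds on the settling time are not treated here.
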